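\documentclass[letterpaper]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\RP}{\mathit{RP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Limits of Learning Network Flow Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the worst-case sample complexity of PAC learning network flow games with $n$ edges is $\Theta((n\log n+\log\frac1\delta)/\eps)$. Balcan, Procaccia and Zick showed that these games are efficiently learnable when every sampled coalition is a path. We determine how many paths can be allowed, when the graph is known and the capacities are unknown and possibly zero. In acyclic networks, unions of two paths have sample complexity linear in $n$. They can also be learned in polynomial time, using quadratically many samples, but not properly unless $\NP=\RP$. With three paths in an acyclic network, or two paths in a network with cycles, the sample complexity rises to order $n\log n$, and even improper learning is intractable. Intractability assumes the quantum hardness of standard lattice problems in the first case, and one-way functions in the second.
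\end{abstract}

\section{Introduction}
In a network flow game, the players are the $n$ edges of a directed graph, and a coalition is worth the largest flow that it can carry from a source $s$ to a sink $t$. Suppose that a network operator has a map of her links, but does not know their capacities. Her records list the links that were active on each day, and the throughput they achieved. How many records does she need in order to predict tomorrow's throughput, and can she compute the prediction?

\citet{bpz} posed this problem in the \emph{probably approximately correct (PAC)} model, and obtained two results. If coalitions are arbitrary, an efficient algorithm that must output a flow game cannot learn unless $\NP=\RP$. If every coalition is a single $s$-$t$ path, a simple algorithm learns from $O(n\log n)$ samples.

These results leave two questions. The first is statistical: how many samples do arbitrary coalitions require? The game has only $n$ parameters, but its value is a minimum over exponentially many cuts, and standard arguments place the answer between $\Omega(n)$ and $O(n^2)$. The second concerns the reach of the positive result. An operator may well activate a backup route alongside the main one. Does learning remain possible with two paths, or with any fixed number?

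\subsection{Our Contribution}
We answer both questions. Unless stated otherwise, the learner knows the graph, capacities are non-negative (zero is allowed), and bounds are for the worst graph and distribution.

In Section~\ref{sec:samples} we show that the sample complexity of flow games is $\Theta((n\log n+\log\frac1\delta)/\eps)$, for $\eps\le\frac18$ and $\delta\le\frac1{100}$. More precisely, if the minimal cuts of the sampled coalitions have at most $c\le n$ edges, it is
$$\Theta\left(\frac{n\log(c+1)+\log\frac1\delta}{\eps}\right).$$
Thus the bound depends on the \emph{size} of the cuts, however many there are. The upper bound holds for every game whose values are minimum or maximum weights of known families of sets. The lower bound holds already for a chain of parallel edges.

In Section~\ref{sec:paths} we study coalitions that are unions of $k$ paths. Table~\ref{tab:main} covers every $k$. Efficient learnability extends by exactly one step, to two paths in an acyclic graph, and only if the learner may output a hypothesis that is not a flow game on that graph. The statistical and computational thresholds coincide: the extra factor of $\log n$ appears exactly where efficient learning ends.

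\begin{table}[ht]
\centering\small
\begin{tabular}{llccc}
\hline
Paths & Graph & Samples & Efficient, proper & Efficient, improper\\
\hline
$1$ & any & $\Theta(n)$ & yes$^*$ & yes$^*$\\
$2$ & acyclic & $\Theta(n)$ & no$^a$ & yes\\
$\ge3$ & acyclic & $\Theta(n\log n)$ & no$^a$ & no$^b$\\
$\ge2$ & any & $\Theta(n\log n)$ & no$^a$ & no$^c$\\
\hline
\end{tabular}
\caption{Learning flow games from unions of paths. The sample bounds are unconditional, ignore running time, and are shown for constant $\eps,\delta$. Entries marked $*$ are due to \citet{bpz}. The negative entries assume ($a$) $\NP\ne\RP$; ($b$) quantum hardness of approximating GapSVP or SIVP within $\tilde O(d^{1.5})$ in dimension $d$; ($c$) one-way functions.}
\label{tab:main}
\end{table}

\subsection{Related Work}
Much of the work following \citet{bpz} learns solution concepts rather than games~\citep{balkanski,jha}. \citet{polak} and \citet{davies} learn flows that speed up max-flow algorithms; their samples are entire capacity vectors, whereas we never observe a capacity directly.

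For a minimum of $K$ linear functions of $n$ parameters, general results on multiple-instance learning~\citep{sabato} and on piecewise structured classes~\citep{balcan21} give a dimension bound of about $n\log K$. This is the source of the $O(n^2)$ bound above, the best that we know of in the literature. Our bound does not involve $K$. It rests on a familiar geometric fact: a vertex of a Minkowski sum determines its summands~\citep{gritzmann}. For a single path, a bound linear in $n$ also follows from a standard sample compression argument.

Superlinear VC dimension is known for threshold networks~\citep{maass}, for $k$-fold unions~\citep{eisenstat}, and for intersections of halfspaces~\citep{csikos}. The last result is closest to our lower bound, but it uses real points with rapidly growing coordinates and controls only signs. Our points are $0/1$ vectors, and we must control exact values, since the learner sees them. We borrow the idea of storing bits in permutations from \citet{maass}, and the triangular use of Fourier characters from \citet{lindstrom} and \citet{hastad}.

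For unrestricted coalitions, hardness of improper learning already follows by combining the encoding of CNF formulas in \citet{bpz} with the results of \citet{daniely}, assuming local pseudorandom generators. Our hardness results identify the smallest number of paths, under different assumptions. They build on the method of \citet{kearns}, its application to lattices by \citet{klivans}, and the P-completeness of maximum flow~\citep{gss}. In both reductions we must also prevent the flow value from revealing anything beyond the intended label.

\section{Preliminaries}
\subsection{Network Flow Games}
Let $\Gamma=\langle V,E\rangle$ be a directed graph with $n$ edges and distinct vertices $s,t$; parallel edges are allowed. Given capacities $w\in\R_{\ge0}^E$, the value $v_w(S)$ of a coalition $S\subseteq E$ is the maximum $s$-$t$ flow through $S$. We write $w(C)=\sum_{e\in C}w_e$. A \emph{cut} of $S$ is a set $C\subseteq S$ that meets every $s$-$t$ path in $S$. If $\cK(S)$ is the family of inclusion-minimal cuts of $S$, the max-flow min-cut theorem gives
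\begin{equation}\label{eq:min}
v_w(S)=\min_{C\in\cK(S)}w(C).
\end{equation}
We say that $S$ is \emph{$c$-thin} if every set in $\cK(S)$ has at most $c$ edges. Every coalition is $n$-thin. A \emph{$k$-path coalition} is a union of $k$ simple $s$-$t$ paths, not necessarily distinct. A single path is $1$-thin.

A \emph{chain} has vertices $s=u_0,u_1,\dots,u_q=t$, and its $\ell$-th \emph{layer} $E_\ell$ is a non-empty set of parallel edges from $u_{\ell-1}$ to $u_\ell$. In a chain, $v_w(S)=\min_\ell w(S\cap E_\ell)$. These are the networks used in the hardness proof of \citet{bpz}.

\subsection{PAC Learning}
The learner receives $\Gamma$, parameters $\eps,\delta$, and samples $(S_j,v_w(S_j))$, where the $S_j$ are drawn i.i.d.\ from an unknown distribution $\cD$ over a specified type of coalitions. With probability at least $1-\delta$, it must output a function $h$ with $\Pr_{S\sim\cD}[h(S)\ne v_w(S)]\le\eps$. The \emph{sample complexity} is the least number of samples that suffices for all $w$, all such $\cD$, and all graphs of the specified type with at most $n$ edges. In sample bounds we assume $n\ge2$, $\eps\le\frac18$ and $\delta\le\frac1{100}$. Logarithms are in base $2$.

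A learner is \emph{proper} if it outputs capacities on $\Gamma$; an \emph{improper} learner has no such restriction. In computational statements, the target capacities are $L$-bit integers. A learner is \emph{efficient} if it runs in time polynomial in $n,L,\frac1\eps,\frac1\delta$, and its hypothesis can be evaluated in such time.

We use four known facts about a class $\cH$ of binary functions of VC dimension $d$.
\begin{itemize}
\item[(F1)] Any algorithm that returns a consistent member of $\cH$ learns from $O((d\log\frac1\eps+\log\frac1\delta)/\eps)$ samples~\citep{blumer}.
\item[(F2)] $\cH$ can be learned from $O((d+\log\frac1\delta)/\eps)$ samples, by an algorithm that outputs the majority vote of an odd number of members of $\cH$~\citep{hanneke}.
\item[(F3)] If $d\ge2$, every learner needs $\Omega((d+\log\frac1\delta)/\eps)$ samples~\citep{blumer,ehrenfeucht}.
\item[(F4)] If $\cH$ realizes at least $2^{m/2}$ patterns on $m$ points, then $d>m/10$. This is the Sauer--Shelah lemma, since $\sum_{i\le m/10}\binom mi\le2^{0.47m}$.
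\end{itemize}

\section{The Sample Complexity of Flow Games}\label{sec:samples}
\subsection{The Upper Bound}
The upper bound uses nothing about flows except \eqref{eq:min}. Suppose that each coalition $S$ has a known, non-empty family $\cK(S)$ of subsets of $[n]$, each of size at most $c$, where $c\ge1$. We call the functions $v_w$ defined by \eqref{eq:min}, for $w\in\R^n$, an \emph{$(n,c)$-minimum class}.

The idea is to look at the samples whose value falls below a threshold, and record only how many of their optimal cuts use each edge. These $n$ counts identify the samples.

\begin{lemma}\label{lem:count}
Fix an $(n,c)$-minimum class, coalitions $S_1,\dots,S_m$, and $y_1,\dots,y_m\in\R$. As $w$ ranges over $\R^n$, the set $T(w)=\{j\mid v_w(S_j)<y_j\}$ takes at most $\binom{cm+n}{n}$ values.
\end{lemma}
\begin{proof}
For each $j\in T(w)$ choose $C_j^w\in\cK(S_j)$ attaining the minimum in \eqref{eq:min}, and let $G(w)$ be the sum of the indicator vectors of these sets. This is a non-negative integer vector whose entries sum to at most $cm$, and there are $\binom{cm+n}{n}$ such vectors. It therefore suffices to show that $G(w)=G(w')$ implies $T(w)=T(w')$.

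Define affine functions on $\R^n$ by
$$a_j^w(u)=\begin{cases}u(C_j^w)-y_j&\text{if }j\in T(w),\\0&\text{otherwise.}\end{cases}$$
For every $u$ we have $a_j^w(u)\ge\min\{0,v_u(S_j)-y_j\}$, with equality at $u=w$. Hence $\Delta_j=a_j^{w'}-a_j^w$ satisfies
$$\Delta_j(w)\ge0\ge\Delta_j(w').$$
The linear part of $\sum_j\Delta_j$ is $G(w')-G(w)=0$, so $\sum_j\Delta_j(w)=\sum_j\Delta_j(w')$. It follows that $\Delta_j(w)=\Delta_j(w')=0$ for all $j$. An index $j\in T(w)\setminus T(w')$ would have $\Delta_j(w)=y_j-v_w(S_j)>0$. Thus $T(w)\subseteq T(w')$, and by symmetry the sets are equal.
\end{proof}

\begin{theorem}\label{thm:upper}
For an $(n,c)$-minimum class, let $\cH=\{h_w\mid w\in\R^n\}$, where $h_w(S,y)$ is $1$ if $v_w(S)=y$ and $0$ otherwise. Then $\cH$ has VC dimension $O(n\log(c+1))$, and the minimum class can be PAC learned from $O((n\log(c+1)+\log\frac1\delta)/\eps)$ samples.
\end{theorem}
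\begin{proof}
Fix $m$ pairs $(S_j,y_j)$. The bound of Lemma~\ref{lem:count} also applies to the sets $\{j\mid v_w(S_j)\le y_j\}$. Indeed, pick one $w$ for each such set. For these finitely many vectors and a small enough $\eta>0$, the inequality $v_w(S_j)\le y_j$ is equivalent to $v_w(S_j)<y_j+\eta$.

The strict and weak inequalities together determine the equalities. So if $\cH$ shatters the pairs and $x=m/n$, then
$$2^m\le\binom{cm+n}{n}^2\le\bigl(\euler(1+cx)\bigr)^{2n}.$$
This gives $2^{x/2}\le\euler c(1+x)\le4\euler c\,2^{x/4}$, that is, $m\le4n\log(4\euler c)$.

To learn $v_w$, treat each sample $(S,v_w(S))$ as a point with label $1$; this is its label under $h_w$. Apply (F2) to obtain $h_{w_1},\dots,h_{w_r}$, and predict the most frequent value among $v_{w_1}(S),\dots,v_{w_r}(S)$. Whenever the majority vote is correct on $(S,v_w(S))$, more than half of these values equal $v_w(S)$, so the prediction is correct.
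\end{proof}

The same calculation bounds the pseudo-dimension by $O(n\log(c+1))$. Replacing $w$ by $-w$ turns minima into maxima, so Theorem~\ref{thm:upper} also applies, for example, to matching games on a known graph with $n$ weighted edges. For flow games, the $O(n\log n)$ bound survives when the graph is unknown: there are at most $(2n+2)^{2n}$ ways to assign endpoints to the edges, and the number of patterns grows by at most this factor.

\subsection{The Lower Bound}
We need each capacity to store about $\log n$ bits, on average, in such a way that a sample reveals only one of them. We begin with a single layer. The following lemma shows that $O(R^4)$ weights can make $R^4$ independent choices, each among $R$ alternatives.

\begin{lemma}\label{lem:select}
Let $R=2^g$ for an integer $g\ge1$, let $Z=\{0,\dots,R-1\}$, and let $p=5R^4$. There are an index set $\cI$ of size $R^4$, a set $U$ of size $2p$, and $p$-element subsets $X_*$ and $X_{I,z}$ of $U$ (for $I\in\cI$, $z\in Z$) with the following property. For every $\tau:\cI\to Z$ there is $u\in\R^U$ such that $u(X_*)=0$ and, for all $I\in\cI$,
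$$u(X_{I,\tau(I)})=-1,\qquad u(X_{I,z})\ge0\quad\text{for }z\ne\tau(I).$$
\end{lemma}
\begin{proof}
Let $r=4g+1$ and $\cI=\{I\subseteq[r]\mid |I|\ge2g+1\}$, so that $|\cI|=2^{r-1}=R^4$. The set $U$ consists of two copies of the cube $\{-1,1\}^r$, one element $e_I$ for each $I\in\cI$, and a set $X_*$ of $p$ further elements. The cubes and the elements $e_I$ account for $4R^4+R^4=p$ elements.

Write $\chi_J(x)=\prod_{i\in J}x_i$. For $I\in\cI$, there are $2^{|I|-1}\ge R^2$ vectors in $\{-1,1\}^I$ whose coordinates have product $1$. For each integer $0\le a\le R^2$, fix $a$ of them, and let $Y_{I,a}$ be the set of $x\in\{-1,1\}^r$ whose restriction to $I$ is one of these. Then
\begin{equation}\label{eq:fourier}
\sum_{x\in Y_{I,a}}\chi_J(x)=\begin{cases}a\,2^{r-|I|}&\text{if }J=I,\\0&\text{if }J\not\subseteq I.\end{cases}
\end{equation}
The second case holds because flipping a coordinate in $J\setminus I$ preserves $Y_{I,a}$ and negates $\chi_J$.

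Let $X_{I,z}$ consist of $Y_{I,z}$ in the first cube, $Y_{I,z^2}$ in the second cube, the element $e_I$, and enough elements of $X_*$ to bring its size to $p$.

Given $\tau$, we look for weights of the following form. Elements of $X_*$ have weight $0$, the element $e_I$ has weight $\gamma_I$, and the two copies of $x$ have weights
$$\sum_{J\in\cI}\alpha_J2^{|J|-r}\chi_J(x)\qquad\text{and}\qquad\sum_{J\in\cI}\beta_J2^{|J|-r}\chi_J(x).$$
By \eqref{eq:fourier},
$$u(X_{I,z})=\alpha_Iz+\beta_Iz^2+\gamma_I+\rho_I(z),$$
where the function $\rho_I$ is determined by the coefficients $\alpha_J,\beta_J$ with $J\subsetneq I$. We choose the coefficients in order of increasing $|I|$, so that $\rho_I$ is fixed when we reach $I$. Put $\Lambda=1+\max_{z\in Z}|\rho_I(z)-\rho_I(\tau(I))|$, and define $\alpha_I,\beta_I,\gamma_I$ by the polynomial identity
$$\alpha_Iz+\beta_Iz^2+\gamma_I=\Lambda(z-\tau(I))^2-1-\rho_I(\tau(I)).$$
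Then $u(X_{I,\tau(I)})=-1$. For every other $z\in Z$, we have $u(X_{I,z})\ge\Lambda-1+\rho_I(z)-\rho_I(\tau(I))\ge0$.
\end{proof}

Next, we place $R$ such layers in series. For each index $I$, their choices will spell out a permutation of $Z$.

\begin{lemma}\label{lem:shatter}
For $n\ge2$ and $1\le c\le n$, there are a chain with at most $n$ edges, a number $M$, and a family of $\Omega(n\log(c+1))$ $c$-thin coalitions (at least two), such that every assignment of values in $\{M-1,M\}$ to the family is realized by some non-negative capacities.
\end{lemma}
\begin{proof}
If $c<10\cdot2^{15}$, take a single layer of $n$ edges, the $n$ singleton coalitions, and $M=1$. Otherwise, let $g\ge3$ be the largest integer with $10\cdot2^{5g}\le c$, so that $g=\Omega(\log(c+1))$. We use the notation of Lemma~\ref{lem:select}, and put $B=\lfloor n/(10R^5)\rfloor\ge n/(20R^5)$.

The chain has a layer for each $(b,\ell)\in[B]\times Z$, whose edges form a copy of $U$. It has $10BR^5\le n$ edges. Let $\bit_i(\ell)$ be the $i$-th of the $g$ binary digits of $\ell$. For $(b,I,z,i)\in[B]\times\cI\times Z\times[g]$, the coalition $S_{b,I,z,i}$ consists of
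\begin{itemize}
\item the set $X_{I,z}$ in each layer $(b,\ell)$ with $\bit_i(\ell)=1$, and
\item the set $X_*$ in every other layer.
\end{itemize}
Its minimal cuts are its intersections with the layers, which have $p\le c$ edges.

Choose a permutation $\pi_{b,I}$ of $Z$ for every $b$ and $I$. In layer $(b,\ell)$, use the weights given by Lemma~\ref{lem:select} for $\tau(I)=\pi_{b,I}^{-1}(\ell)$. Add a constant $K$ to all weights to obtain capacities. Since there are finitely many maps $\tau$, one $K$ makes the capacities non-negative for all choices of permutations. Let $M=pK$.

The coalition $S_{b,I,z,i}$ has capacity exactly $M$ in every layer where it uses $X_*$, and $(b,0)$ is such a layer. In a layer $(b,\ell)$ with $\bit_i(\ell)=1$, it has capacity $M-1$ if $\ell=\pi_{b,I}(z)$, and at least $M$ otherwise. Therefore
$$v_w(S_{b,I,z,i})=M-\bit_i(\pi_{b,I}(z)).$$
There are $m=BR^5g$ tuples $(b,I,z,i)$, and different choices of permutations give different patterns of values on them. Since $g\ge3$, the number of patterns is
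$$(R!)^{BR^4}\ge(R/\euler)^{BR^5}\ge2^{m/2}.$$
By (F4), some set of more than $m/10\ge ng/200$ of the coalitions receives every pattern.
\end{proof}

\begin{theorem}\label{thm:samples}
For $1\le c\le n$, the sample complexity of network flow games on $c$-thin coalitions is $\Theta((n\log(c+1)+\log\frac1\delta)/\eps)$. In particular, on arbitrary coalitions it is $\Theta((n\log n+\log\frac1\delta)/\eps)$. The lower bounds hold for chains.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:min} and Theorem~\ref{thm:upper}. A learner for the chain of Lemma~\ref{lem:shatter} learns all binary functions on the family constructed there, so (F3) gives the lower bound.
\end{proof}

\section{Learning from Unions of Paths}\label{sec:paths}
\subsection{The Structure of Two and Three Paths}
Two lemmas explain the threshold in Table~\ref{tab:main}. The first says that two paths in an acyclic graph interact only in a simple way.

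\begin{lemma}\label{lem:thin}
In an acyclic graph, every $2$-path coalition is $2$-thin.
\end{lemma}
\begin{proof}
Let $S=P\cup Q$. By acyclicity, the common vertices of $P$ and $Q$ occur in the same order on both. Between consecutive common vertices lies a \emph{segment}, made of a subpath of $P$ and a subpath of $Q$ with no common inner vertex; the two may be the same single edge. The $s$-$t$ paths in $S$ are exactly those obtained by choosing one subpath in each segment. A cut must therefore meet both subpaths of some segment. One of its edges from each of these subpaths already forms a cut.
\end{proof}

The second lemma says that this structure disappears if we allow either cycles or a third path. One path will supply the edges of a given network, and the others will play the role of its vertices.

\begin{lemma}\label{lem:sim}
Given $\Gamma$ with $n$ edges, one can construct a graph $\Gamma'$ with at most $5n+3$ edges, and maps $S\mapsto S'$ and $w\mapsto w'$, such that $v_{w'}(S')=v_w(S)$ for all $S$ and $w$, and every $S'$ is a union of two edge-disjoint paths. If $\Gamma$ is a chain, we may instead make $\Gamma'$ acyclic and every $S'$ a union of three edge-disjoint paths. The graph and both maps are computable in polynomial time.
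\end{lemma}
\begin{proof}
Number the edges $e_1,\dots,e_n$, layer by layer if $\Gamma$ is a chain. The vertices of $\Gamma'$ lie on a line,
$$s',\ e_1^-,\ e_1^+,\ e_2^-,\ e_2^+,\ \dots,\ e_n^-,\ e_n^+,\ t',$$
with source $s'$ and sink $t'$. Join each vertex to the next by an edge of capacity $0$. For each $e\in E$, add a parallel edge from $e^-$ to $e^+$ with capacity $w_e$, called the \emph{copy} of $e$. Let $P_S$ be the path along the line that uses the copy of $e$ exactly when $e\in S$.

For each $u\in V$, form a list $A_u$ as follows: first $s'$ if $u=s$; then the vertices $e^+$ of edges entering $u$; then the vertices $e^-$ of edges leaving $u$; and finally $t'$ if $u=t$. Within each group, follow the order of the line. The lists partition the vertices of $\Gamma'$. Join consecutive members of each list by a new \emph{heavy} edge of capacity $w(E)$.

For the first construction, concatenate the non-empty lists, starting with $A_s$ and ending with $A_t$, using new edges of capacity $0$. This gives an $s'$-$t'$ path $Q$, and we put $S'=P_S\cup Q$. The graph has $5n+2$ edges.

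For a chain with vertices $u_0,\dots,u_q$, each list $A_{u_\ell}$ runs forward along the line, and ends before $A_{u_{\ell+2}}$ begins. Concatenate the lists with even $\ell$, in order, into a path $Q_0$, and those with odd $\ell$ into a path $Q_1$. Extend them to start at $s'$ and end at $t'$ where necessary. All connecting edges are new and have capacity $0$. Put $S'=P_S\cup Q_0\cup Q_1$. There are $5n+3$ edges and all point forward, so $\Gamma'$ is acyclic.

In either case, a flow in $S'$ uses only heavy edges and copies of edges in $S$. Contracting each list turns it into a flow in $S$ of the same value. Conversely, every $s$-$t$ path in $S$ lifts to a path of copies and heavy edges in $S'$, because each list places its vertices $e^+$ before its vertices $e^-$. Lift a path decomposition of a maximum flow in $S$. Each heavy edge receives at most $v_w(S)\le w(E)$, so the lifted flow is feasible.
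\end{proof}

\begin{theorem}\label{thm:pathsamples}
The sample complexity of flow games on $k$-path coalitions is $\Theta((n+\log\frac1\delta)/\eps)$ for $k=1$, and for $k=2$ on acyclic graphs. It is $\Theta((n\log n+\log\frac1\delta)/\eps)$ for $k\ge3$ on acyclic graphs, and for $k\ge2$ on general graphs.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:samples} and Lemma~\ref{lem:thin}. Applying (F3) to $n$ parallel $s$-$t$ edges with capacities in $\{0,1\}$ gives the first lower bound, and also the second for bounded $n$. For large $n$, apply Lemma~\ref{lem:sim} to a chain from Theorem~\ref{thm:samples} with at most $(n-3)/5$ edges.
\end{proof}

\subsection{Two Paths in Acyclic Networks}
We now turn to running time. The algorithm of \citet{bpz} assigns each edge the largest value of a sampled path through it. For two paths, we apply the same rule to pairs of edges. The resulting numbers need not be sums of edge capacities, and insisting on such sums makes the problem hard.

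\begin{theorem}\label{thm:two}
On acyclic graphs, flow games on $2$-path coalitions are efficiently learnable by an improper learner that uses $O((n^2\log\frac1\eps+\log\frac1\delta)/\eps)$ samples. They have no efficient proper learner unless $\NP=\RP$, even for chains with three edges per layer and target capacities in $\{0,1,2\}$.
\end{theorem}
\begin{proof}
Introduce a parameter $a_C$ for each set $C$ of one or two edges, and let $f_a(S)=\min_{C\in\cK(S)}a_C$. By Lemma~\ref{lem:thin}, this is well defined and computable in polynomial time. The target is $f_a$ with $a_C=w(C)$. Given the samples, output $f_{\bar a}$, where
$$\bar a_C=\max\{v_w(S_j)\mid C\in\cK(S_j)\},$$
and an empty maximum is $0$. We have $\bar a_C\le w(C)$ for all $C$, and $\bar a_C\ge v_w(S_j)$ for all $C\in\cK(S_j)$. Hence $f_{\bar a}$ agrees with every sample. The functions $f_a$ form a minimum class with at most $n^2$ parameters and $c=1$. Its associated class $\cH$ has VC dimension $O(n^2)$ by Theorem~\ref{thm:upper}, and (F1) gives the sample bound.

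For hardness, take a 3-CNF formula on $q$ variables in which no clause repeats a variable. Layer $i$ of the chain has three edges, $x_i$, $\bar x_i$ and $b_i$. Starting from the path $P=\{b_1,\dots,b_q\}$, we form these labeled $2$-path coalitions:
\begin{itemize}
\item $P$ itself, with value $2$;
\item for each $i$, the set $P$ with $b_i$ replaced by both $x_i$ and $\bar x_i$, with value $1$;
\item for each clause, the path obtained from $P$ by substituting each literal of the clause for the edge $b_i$ in its layer, with value $0$.
\end{itemize}
Given a satisfying assignment, give capacity $2$ to every $b_i$, capacity $0$ to true literals, and capacity $1$ to false ones. This matches all labels. Conversely, suppose that $w$ matches all labels. The first label forces $w_{b_i}\ge2$ for all $i$. The labels of the second kind then force $w_{x_i}+w_{\bar x_i}=1$, and those of the third force a literal of capacity $0$ in every clause. No two literals of capacity $0$ are complementary, so setting them true satisfies the formula.

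Following \citet{pitt}, run a proper learner, within its time bound, on the uniform distribution over these labeled coalitions. Take $\delta=\frac1{100}$ and $\eps$ smaller than the probability of one coalition, and accept if the output matches all labels. This places 3-SAT in $\RP$.
\end{proof}

\subsection{Three Paths in Acyclic Networks}
We use the public-key cryptosystem of \citet{regev}, of which we need the following properties. For security parameter $d$, it has a modulus $p=O(d^2)$ and a secret key $r\in\Z_p^d$. A bit is encrypted as a pair $(a,b)\in\Z_p^d\times\Z_p$. Decryption is a fixed function of $b-\langle a,r\rangle \bmod p$, and errs with negligible probability. An efficient algorithm that distinguishes encryptions of $0$ from encryptions of $1$, given the public key, yields polynomial-time quantum algorithms that approximate the $d$-dimensional lattice problems GapSVP and SIVP within $\tilde O(d^{1.5})$.

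\begin{theorem}\label{thm:three}
Suppose that flow games on acyclic graphs are efficiently learnable on $3$-path coalitions, even improperly and only for polynomially bounded integer capacities. Then GapSVP and SIVP can be approximated within $\tilde O(d^{1.5})$ in quantum polynomial time.
\end{theorem}
\begin{proof}
Write a ciphertext in binary as a string $x$, and regard residues as integers between $0$ and $p-1$. Without reduction modulo $p$, the integer $A(x)=b-\langle a,r\rangle$ is a linear form in the bits of $x$. Its coefficients and values are bounded in absolute value by an integer $H=\mathrm{poly}(d)$ that is independent of $r$. Let $\Theta$ be the set of integers in $[-H,H]$ whose residues decrypt to $0$. The decryption of $x$ is then
$$D(x)=\min\Bigl\{1,\ \min_{\theta\in\Theta}(A(x)-\theta)^2\Bigr\}.$$
Thus $D$ is the minimum of $|\Theta|+1$ polynomials $f_\ell$ of degree at most two. Their coefficients are integers, bounded in absolute value by an integer $K=\mathrm{poly}(d)$ that is independent of $r$.

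Build a chain with a layer for each $f_\ell$. Let $N$ be the number of monomials of degree at most two, including the constant monomial. For each such monomial $\mu$, layer $\ell$ has two edges. The first has capacity $K$, and the second has capacity $K$ plus the coefficient of $\mu$ in $f_\ell$. The coalition $S_x$ takes the first edge if $\mu(x)=0$, and the second if $\mu(x)=1$. Its capacity in layer $\ell$ is $KN+f_\ell(x)$, so
$$v_w(S_x)=KN+D(x).$$
Lemma~\ref{lem:sim} converts $S_x$ to a $3$-path coalition $S'_x$ of the same value in an acyclic graph. The graph has polynomial size and polynomially bounded integer capacities. Neither the graph, nor $S_x'$, nor $KN$ depends on the secret key.

An attacker now uses the public key to encrypt independent uniform bits. For a bit $y$ with ciphertext $x$, it gives the learner the sample $(S'_x,KN+y)$. Except with negligible probability, all of the polynomially many labels are correct. With $\eps=\delta=\frac1{100}$, the hypothesis recovers a fresh uniform bit from its encryption with probability at least $0.98-o(1)$. This breaks the cryptosystem.
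\end{proof}

\subsection{Two Paths in General Networks}
With cycles, two paths make learning as hard as it is for any efficiently computable class of functions. Like \citet{gss}, we simulate a circuit using geometrically decreasing capacities. However, the value of such a flow may disclose the internal gates of the circuit. We prevent this by surrounding each gate with companions, so that their total contribution is constant.

We may assume that each gate of a circuit is the conjunction of two \emph{literals}, where a literal is an input, an earlier gate, or the negation of either. The output is the last gate or its negation.

\begin{lemma}\label{lem:circuit}
Given $d$ and $q$, one can construct in time $\mathrm{poly}(d,q)$ a graph $\Gamma$, an integer $M$, and a polynomial-time map $x\mapsto S_x$ on $\{0,1\}^d$, with the following property. For every circuit $f$ with $d$ inputs and $q$ gates, there are $O(q)$-bit integer capacities $w$ such that $v_w(S_x)=M+f(x)$ for all $x$.
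\end{lemma}
\begin{proof}
Let $\Gamma$ be the complete directed graph on $s$, $t$, a \emph{stage} $0$ with one vertex for each of the $2d$ input literals, and stages $1,\dots,q$ with eight vertices each. The coalition $S_x$ contains all edges, except $(h,t)$ for input literals $h$ that are true under $x$, and $(s,h)$ for those that are false. Put $\lambda_j=8^{q+1-j}$ and $M=6\sum_{j=1}^q\lambda_j$.

We assign capacities by letting each vertex $h$ \emph{own} some edges. Capacities add up if an edge is named more than once, and all other edges have capacity $0$. A vertex $h$ in stage $0$ owns $(s,h)$ and $(h,t)$, each with capacity $\lambda_0$. Suppose that gate $j$ is $a_0\wedge b_0$, where these literals and their negations are already represented by vertices. For each of the four pairs $(a,b)\in\{a_0,\bar a_0\}\times\{b_0,\bar b_0\}$, stage $j$ has
\begin{itemize}
\item an \emph{AND vertex} $h$, which owns $(s,h)$ with capacity $\lambda_j$, and $(h,a),(h,b)$ with capacity $2\lambda_j$ each;
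\item an \emph{OR vertex} $h$, which owns $(h,t)$ with capacity $\lambda_j$, and $(a,h),(b,h)$ with capacity $2\lambda_j$ each.
\end{itemize}
Gate $j$ is represented by the AND vertex of $(a_0,b_0)$, and its negation by the OR vertex of $(\bar a_0,\bar b_0)$. Finally, add capacity $1$ from the output vertex to $t$.

The value $v_w(S_x)$ is the least cost of a labeling $\sigma:V\to\{0,1\}$ with $\sigma_s=1$ and $\sigma_t=0$, where an edge $(a,b)\in S_x$ costs $w_{ab}\sigma_a(1-\sigma_b)$. The edges owned by an input literal cost $0$ if its label is its truth value, and $\lambda_0$ otherwise. Those owned by an AND vertex cost
$$\lambda_j(1-\sigma_h)+2\lambda_j\sigma_h(2-\sigma_a-\sigma_b).$$
Given $\sigma_a,\sigma_b$, the choice $\sigma_h=\sigma_a\wedge\sigma_b$ costs $\lambda_j(1-\sigma_h)$, and the other choice costs at least $\lambda_j$ more. Those owned by an OR vertex cost
$$\lambda_j\sigma_h+2\lambda_j(1-\sigma_h)(\sigma_a+\sigma_b).$$
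Here the choice $\sigma_h=\sigma_a\vee\sigma_b$ costs $\lambda_j\sigma_h$, and again the other choice costs at least $\lambda_j$ more.

Let $\sigma^*$ label the vertices of all stages by their truth values under $x$. In each stage $j\ge1$, exactly three AND vertices are false and exactly three OR vertices are true. The stage therefore costs $6\lambda_j$, regardless of $x$ and $f$, and $\sigma^*$ costs $M+f(x)$.

Consider another labeling, and the first stage $j$ where it differs from $\sigma^*$. Earlier stages cost the same, and stage $j$ costs at least $\lambda_j$ more. The saving on later stages and on the output edge is at most $6\sum_{i>j}\lambda_i+1<\lambda_j$. Hence $\sigma^*$ is optimal.
\end{proof}

\begin{theorem}\label{thm:cyclic}
Flow games on general graphs have an efficient improper learner on $2$-path coalitions if and only if Boolean circuits are improperly PAC learnable in time polynomial in their size, $\frac1\eps$ and $\frac1\delta$. In particular, no such learner exists if one-way functions exist.
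\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:circuit} and~\ref{lem:sim}, an example $(x,f(x))$ of an unknown circuit with $q$ gates can be converted to a sample $(S_x',M+f(x))$ of a flow game, where $S'_x$ is a $2$-path coalition. The conversion and the graph do not depend on $f$. A hypothesis $h$ for the game gives the hypothesis $x\mapsto h(S'_x)-M$ for $f$, with the same error.

Conversely, maximum flow is computable in polynomial time. So each of the $O(L+\log n)$ bits of $v_w(S)$ is computed, from the indicator vector of $S$, by a circuit of size $\mathrm{poly}(n,L)$. Learn the bits separately, dividing $\eps$ and $\delta$ by their number.

Finally, one-way functions imply pseudorandom functions~\citep{hill,ggm}, which have polynomial-size circuits and cannot be efficiently learned.
\end{proof}

\section{Discussion}
Lemma~\ref{lem:sim} also limits the multiplicative approximation (PMAC) model of \citet{pmac}, which \citet{bpz} suggest for further study. Their chain for a CNF formula takes only the values $0$ and $1$, and any multiplicative approximation tells these apart. An efficient PMAC learner for $3$-path coalitions in acyclic graphs, with any factor, would therefore learn CNF formulas. \citet{daniely} rule this out under their assumption on local pseudorandom generators with polynomial stretch.

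Several questions remain. For two paths in an acyclic graph, $O(n)$ samples suffice, but our efficient learner uses $O(n^2)$; we do not know whether this gap is inherent. That learner also needs the graph, whereas the learner for single paths does not. Lastly, our lower bounds for unions of paths use edges of capacity zero and carefully chosen distributions. They leave open what happens when the capacities are positive and of similar magnitude, or when the paths come from independent random walks.

\begin{thebibliography}{99}\small

\bibitem[Balcan et~al.(2021)]{balcan21}
M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? In \emph{STOC}, 2021.

\bibitem[Balcan and Harvey(2011)]{pmac}
M.-F. Balcan and N. Harvey. Learning submodular functions. In \emph{STOC}, 2011.

\bibitem[Balcan et~al.(2015)]{bpz}
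M.-F. Balcan, A. D. Procaccia, and Y. Zick. Learning cooperative games. In \emph{IJCAI}, 2015. arXiv:1505.00039.

\bibitem[Balkanski et~al.(2017)]{balkanski}
E. Balkanski, U. Syed, and S. Vassilvitskii. Statistical cost sharing. In \emph{NIPS}, 2017.

\bibitem[Blumer et~al.(1989)]{blumer}
A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Csik\'os et~al.(2018)]{csikos}
M. Csik\'os, A. Kupavskii, and N. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.

\bibitem[Daniely and Vardi(2021)]{daniely}
A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[Davies et~al.(2023)]{davies}
S. Davies, B. Moseley, S. Vassilvitskii, and Y. Wang. Predictive flows for faster Ford--Fulkerson. arXiv:2303.00837, 2023.

\bibitem[Ehrenfeucht et~al.(1989)]{ehrenfeucht}
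A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.

\bibitem[Eisenstat and Angluin(2007)]{eisenstat}
D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters}, 101, 2007.

\bibitem[Goldreich et~al.(1986)]{ggm}
O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. \emph{Journal of the ACM}, 33, 1986.

\bibitem[Goldschlager et~al.(1982)]{gss}
L. Goldschlager, R. Shaw, and J. Staples. The maximum flow problem is log space complete for P. \emph{Theoretical Computer Science}, 21, 1982.

\bibitem[Gritzmann and Sturmfels(1993)]{gritzmann}
P. Gritzmann and B. Sturmfels. Minkowski addition of polytopes: computational complexity and applications to Gr\"obner bases. \emph{SIAM Journal on Discrete Mathematics}, 6, 1993.

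\bibitem[Hanneke(2016)]{hanneke}
S. Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[H{\aa}stad(1994)]{hastad}
J. H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics}, 7, 1994.

\bibitem[H{\aa}stad et~al.(1999)]{hill}
J. H{\aa}stad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28, 1999.

\bibitem[Jha and Zick(2019)]{jha}
T. Jha and Y. Zick. A learning framework for distribution-based game-theoretic solution concepts. arXiv:1903.08322, 2019.

\bibitem[Kearns and Valiant(1994)]{kearns}
M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41, 1994.

\bibitem[Klivans and Sherstov(2009)]{klivans}
A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{Journal of Computer and System Sciences}, 75, 2009.

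\bibitem[Lindstr\"om(1965)]{lindstrom}
B. Lindstr\"om. On a combinatorial problem in number theory. \emph{Canadian Mathematical Bulletin}, 8, 1965.

\bibitem[Maass(1994)]{maass}
W. Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 6, 1994.

\bibitem[Pitt and Valiant(1988)]{pitt}
L. Pitt and L. Valiant. Computational limitations on learning from examples. \emph{Journal of the ACM}, 35, 1988.

\bibitem[Polak and Zub(2022)]{polak}
A. Polak and M. Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.

\bibitem[Regev(2009)]{regev}
O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56, 2009.

\bibitem[Sabato and Tishby(2012)]{sabato}
S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. \emph{Journal of Machine Learning Research}, 13, 2012.

\end{thebibliography}
\end{document}
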